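# Lower Bounds on Coin Tosses for Query Algorithms Computing Total Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct total Boolean functions on $2^n$ bits for which randomness gives a polynomial saving in queries, but only if almost $n$ coins are tossed. For every fixed $\gamma>0$ and all large $n$, there is such a function whose deterministic query complexity $D$ is polynomial in $n$. It can be computed with bounded error using $D^{3/4+\gamma}$ queries and $n+O(1)$ coins. Yet every bounded-error algorithm tossing at most $n-C_\gamma\log n$ coins needs $D^{1-\gamma}$ queries.

For error probability $\delta\le\frac13$, our lower bound on the coins of a fast algorithm is $n+\log\frac1\delta-O_\gamma(\log n)$. This matches Newman's non-constructive upper bound up to the last term, and is exponentially larger than the bound implied by deterministic hardness. Algorithms are non-uniform, and queries and coins are counted in the worst case.

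Key words: Query complexity, Decision trees, Randomness, Total functions, Lower bounds.

## 1 Introduction

Suppose that a randomized algorithm solves a problem by reading a few bits of an input of length $2^n$. How many coins must it toss in order to remain this fast?

Canetti, Even and Goldreich [CEG] studied this question for estimating the average of the input. They showed that an algorithm with $t$ queries, fixed non-trivial precision and error probability $\delta$ tosses at least $n+\log\frac1\delta-\log t-O(1)$ coins. They also adapted an argument of Newman [Ne] to show that about $n$ coins suffice.

Both arguments are general. Newman's applies to every query problem on $2^n$ bits. The lower bound rests on deterministic hardness: trying all outcomes of $r$ coins gives a deterministic algorithm with $2^rt$ queries. If $D$ denotes the deterministic query complexity, then

$$r\ \ge\ \log D-\log t. \tag{1}$$

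For the average, $D=\Theta(2^n)$ and the two bounds meet. Goldreich and Sheffet [GS] carried both arguments over to property testing.

The situation is different for a **total** Boolean function $f$, which has a unique correct answer on every input. Here $D(f)=O(R(f)^3)$, where $R(f)$ is the randomized query complexity [Ni]. Thus (1) never gives more than $O(\log R(f))$, while $n$ may be polynomial in $R(f)$. This leaves an exponential gap.

There are reasons to expect the smaller answer. The standard randomized speed-ups [SW, ABB+] concern inputs of length polynomial in $R(f)$, and so need only $O(\log R(f))$ coins. Moreover, the value of any total function is determined by one of at most $2^{D(f)}$ certificates. If Newman's union bound could range over certificates instead of inputs, then $\log D(f)+O(1)$ coins would always suffice. We show that this expectation is false.

**Lower bounds.** For an absolute constant $c$, all large $n$, and $n\le q\le 2^{n/c}$, we define a total function $f$ on $2^n$ bits with

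$$R(f)\le q^3n^c\qquad\text{and}\qquad D(f)\le q^4n^c .$$

We prove that every algorithm for $f$ with at most $q^4$ queries and error $\delta\le\frac13$ satisfies

$$r\ \ge\ n+\log\frac1\delta-O(\log q). \tag{2}$$

Take $q$ to be a large fixed power of $n$. Then $f$ can be computed deterministically by reading a polylogarithmic part of its input. Nevertheless, a substantial improvement over the deterministic algorithm takes essentially as many coins as estimating the average of the whole input.

The reason is that bits outside the certificate, although irrelevant to the value of $f$, can mislead an algorithm. Our inputs contain pairs of proofs, and the algorithm must decide which proof in each pair is honest. It does so by following a random path through a proof. An honest proof is small, since its paths keep merging. A crooked proof is unconstrained, and can branch until it has learned the algorithm's coins from the path taken.

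The main difficulty is that the algorithm may use the bits it reads as additional randomness. We must build one crooked proof that anticipates exponentially many such executions, while looking honest to a typical one. This is done in Lemma 2.

**Tightness of the bounds.** Newman's argument gives $n+\log\frac1\delta+O(1)$ coins and $O(R(f)\log\frac1\delta)$ queries. So (2) is tight up to its last term whenever this many queries are allowed. We do not claim that the exponent $\frac43$ of the gap in queries is optimal.

We remark that several ingredients are borrowed. The function is made total using the cheat sheets of Aaronson, Ben-David and Kothari [ABK], and it uses pointers in the spirit of [GPW, ABB+]. Values are hidden by Shamir's secret sharing [Sh]. Lemma 1 is a known type of proximity statement for codes [AHIV, BKS]. The positivity argument in Claim 2 is that of Grigoriev [Gr] and Schoenebeck [Sc]. That an adaptive opponent can exhaust coins round by round appears, in another model, in the work of Hoza and Klivans [HK].

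## 2 The setting

Logarithms are to base 2. An **algorithm with $K$ seeds** is a list of $K$ deterministic decision trees, one of which is chosen uniformly. It **tosses $r$ coins** if $K=2^r$. It makes $t$ queries if all its trees have depth at most $t$. It computes $f$ with **error** $\delta$ if, on every input, at most $\delta K$ of the trees are wrong. Let $R(f)$ be the least number of queries achievable with error $\frac13$, and let $D(f)$ be the least number achievable with a single seed.

Throughout, $c$ is a sufficiently large absolute constant, $n$ is sufficiently large, and $q$ is an integer with $n\le q\le2^{n/c}$. We set

$$t=q^4,\quad h=\lceil q^{3/2}\rceil,\quad \ell=\lceil\log(100t)\rceil,\quad k=24n^3,\quad p=1600q .$$

Let $B$ be the least power of two that is at least $16k^2$. Let $L$ be the least power of two that is at least $2Bnp$, and let $W=100L^2$. Note that $L\le qn^{O(1)}$, that $\ell\le n$, and that $\log(4L)+1\le n$. Exponents written $O(1)$ do not depend on $c$.

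Let $\mathbb F$ be the field with $L$ elements. Fix $B$ of its non-zero elements, called **challenges**. A **word** is a map $\mathbb F\to\mathbb F$, and its arguments are called **positions**. The **weight** of a word is the fraction of positions at which it is non-zero.

The **codewords** are the polynomials of degree less than $L/2$. They form a linear space $\mathcal C$, whose non-zero members have weight greater than $\frac12$. Let $\Delta(x)$ be the least weight of a word in $x+\mathcal C$.

Let $w$ be the word $i\mapsto i^{L/2}$. The coset $w+\mathcal C$ consists of the monic polynomials of degree $L/2$. Hence $\Delta(w)\ge\frac12$. Also, for every set $I$ of at most $L/2$ positions, some word $w_I\in w+\mathcal C$ vanishes on $I$.

## 3 A total function with a randomized speed-up

The input of the function $f=f_{n,q}$ has three parts.

*Keys.* For each $i\in\mathbb F$ there is an $\ell$-bit **key** $\sigma_i$. Each bit of a key is represented by an $h\times h$ Boolean matrix, and equals 1 if and only if every row contains a 1. A **certificate** for a matrix gives either the location of a 1 in each row, or the index of an all-zero row. It can be read and checked with $O(h\log h)$ queries.

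*Sheets.* For each $\alpha\in\{0,1\}^\ell$ there is a **sheet**. It consists of a flag bit and room for one certificate per matrix.

*Memory.* A **name** is a string of $\log A$ bits, where $A$ is specified below. A **vertex** is a triple $u=(\tau,d,a)$, where $\tau\in[\ell]\times\{0,1\}$, the depth $d$ lies in $\{0,\dots,k-1\}$, and $a$ is a name. The last $\log L$ bits of $a$ specify an element $\kappa(u)\in\mathbb F$. For every vertex $u$ and every $\sigma\in\{0,1\}^\ell$, the memory contains the following records:

- a **header** $\mathrm{Head}(u,\sigma)$, listing a name and the coefficients of a codeword for each challenge;
- for each position $i$, an **entry** $\mathrm{Ent}(u,i,\sigma)\in\mathbb F^2$.

We say that the headers of $u$ are **locked** by key $\sigma_{\kappa(u)}$, and that its entries at position $i$ are locked by key $\sigma_i$. A record is **live** if its argument $\sigma$ equals the key that locks it.

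The total length is at most $Aq^{O(1)}$. Let $A$ be the largest power of two for which the length is at most $2^n$, and pad the input to length $2^n$. Then $A\ge2^n/q^{O(1)}\ge L$.

The live entries of $u$ define two words $x_u,z_u$. For each challenge $\beta$, the live header defines a codeword $y_{u,\beta}$ and a **child** $u\beta$, which has the same $\tau$, depth $d+1$, and the listed name. At depth $k-1$ the listed names are ignored and we put $x_{u\beta}=0$. We consider the equations

$$x_{u\beta}=x_u+\beta z_u+y_{u,\beta}. \tag{3}$$

The **root** of proof $\tau$ is the vertex $u=(\tau,0,0)$, and $x_u$ is its **root word**. The proof is **honest** if its root word is a codeword, at most $W$ vertices of each depth are reachable from the root, and (3) holds for every reachable $u$ and every challenge $\beta$. It is **crooked** if its root word $x$ satisfies $\Delta(x)\ge\frac12$. Nothing else is required of a crooked proof.

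Call $\alpha$ a **witness** if both of the following hold:

- sheet $\alpha$ has flag 1 and contains valid certificates for all matrices;
- for every $j\in[\ell]$, proof $(j,\alpha_j)$ is honest and proof $(j,1-\alpha_j)$ is crooked.

Define $f=1$ if there is a witness, and $f=0$ otherwise.

**Theorem 1** *We have $R(f)\le q^3n^c$ and $D(f)\le q^4n^c$. The randomized algorithm has one-sided error.*

We use the following lemma.

**Lemma 1** *Let $x,z$ be words with $\Delta(x)\ge\theta$, where $\theta\le\frac16$. Then at most $4k$ elements $\beta\in\mathbb F$ satisfy $\Delta(x+\beta z)<\theta-\frac1{12k}$.*

**Proof.** Call such elements bad, and assume there are at least two. Solving the two corresponding linear equations gives words $\xi\in x+\mathcal C$ and $\zeta\in z+\mathcal C$ supported on a common set of fewer than $L/3$ positions.

Let $\beta$ be bad. Then $\xi+\beta\zeta$ differs by a codeword from a word of weight below $\theta-\frac1{12k}$. That codeword has weight below $\frac12$, so it is zero. Since $\xi$ has weight at least $\theta$, the word $\xi+\beta\zeta$ vanishes on more than $\frac L{12k}$ positions in the support of $\xi$. These sets of positions are disjoint for different $\beta$, so there are at most $4k$ of them. □

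**Proof of Theorem 1:** A given $\alpha$ can be checked deterministically as follows. Check sheet $\alpha$, thereby learning all keys, with $Lhn^{O(1)}$ queries. Then read all root words, and explore the proofs $(j,\alpha_j)$ depth by depth, stopping if some depth has more than $W$ vertices. This takes $WLn^{O(1)}$ queries. The whole check costs $q^3n^{O(1)}$. It remains to find the witness when one exists.

The deterministic algorithm reads all matrices, at cost $L\ell h^2\le q^4n^{O(1)}$. It sets $\alpha_j=0$ if and only if the root word of proof $(j,0)$ is a codeword.

The randomized algorithm uses the following test of a proof. Choose challenges $\beta_0,\dots,\beta_{k-1}$ and a position $i$, uniformly and independently. Follow the corresponding path $u_0,\dots,u_{k-1}$ from the root, and check the $k$ equations (3) at position $i$. This requires at most $k+1$ keys, so it costs $q^3n^{O(1)}$ queries. An honest proof always passes.

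For a crooked proof, let $m_0=x_{u_0}$ and $m_{d+1}=m_d+\beta_dz_{u_d}+y_{u_d,\beta_d}$. The words $m_d$ and $z_{u_d}$ do not depend on $\beta_d$, and adding a codeword does not change $\Delta$. Apply Lemma 1 at each depth $d$ with $\theta=\frac16-\frac d{12k}$. We get $\Delta(m_k)\ge\frac1{12}$, except with probability $4k^2/B\le\frac14$. Passing the test implies $m_k(i)=0$. Hence a crooked proof fails with probability at least $\frac1{16}$.

For each $j$, test proof $(j,0)$ independently $16n$ times, and set $\alpha_j=0$ if and only if all tests pass. If a witness exists, it is found except with probability $\ell e^{-n}<\frac13$. The final check never accepts an input without a witness. □

## 4 A lower bound on the randomness of fast algorithms

**Theorem 2** *Every algorithm that computes $f$ with error $\frac13$ and at most $q^4$ queries has more than $2^n/q^c$ seeds.*

**Corollary 1** *Let $0<\delta\le\frac13$. If an algorithm computes $f$ with error $\delta$, makes at most $q^4$ queries and tosses $r$ coins, then*

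$$r\ \ge\ n+\log\frac1\delta-c\log q-3 .$$

**Remark:** Both statements allow two-sided error. Theorem 2 implies in particular that $D(f)>q^4$.

**Proof of Corollary 1:** Keep any $K=\lceil3\delta2^r\rceil$ of the seeds. The resulting algorithm has error $\frac13$, so $K>2^n/q^c\ge1$. Since $K\geq 2$, we have $K\le6\delta2^r$, and the bound follows. □

The proof of Theorem 2 has two steps. The first constructs crooked proofs in an abstract setting, with no names or keys. The second turns them into inputs of $f$.

### First step: one crooked proof for all seeds

Consider a forest of $\ell$ complete $B$-ary trees, with **nodes** at depths $0,\dots,k-1$. The children of $v$ are written $v\beta$. Each node carries words $x_v,z_v$. The words $y_{v,\beta}$ are now *defined* by (3), with the same convention at depth $k-1$. A node counts as its own ancestor, and a **subforest** is a set of nodes closed under taking ancestors.

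A **prober** is a decision tree that starts with only the roots **discovered**, and makes queries of two kinds:

- it may **open** a discovered node $v$, obtaining all the words $y_{v,\beta}$ and discovering the children of $v$;
- it may **probe** a discovered node $v$ at a position $i$, obtaining $x_v(i)$ and $z_v(i)$.

On every branch, it discovers at most $L$ nodes and uses at most $L/8$ distinct positions.

Fix $K$ probers, indexed by seeds. A **run** is a seed together with a complete branch of its prober. Let $P_0(\eta,\eta')$ be the probability of obtaining the runs $\eta,\eta'$ when two independent uniform seeds are used on the same forest, in which all $x_v,z_v$ are independent uniform codewords.

**Lemma 2** *Let $T<2^n$. There is a random process that, unless it fails, produces runs $\omega_1,\dots,\omega_{T+1}$ in successive steps. The seed of each step is uniform and independent of the past. Each step permanently fixes the words of the nodes discovered by its run, consistently with the answers in that run, and every root word lies in $w+\mathcal C$. Furthermore:*

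(a). *The process fails with probability at most $2^{-n}$.*

(b). *For every $s\le T$ and all runs $\eta,\eta'$,*
$$\mathrm{Prob}(\text{no failure},\ \omega_s=\eta,\ \omega_{T+1}=\eta')\le P_0(\eta,\eta').$$

**Proof.** A **labeling** of a subforest assigns to each of its nodes a pair $(e_v,g_v)\in\mathbb F^2$. We require that $e_{v\beta}=e_v+\beta g_v$ whenever $v\beta$ is in the subforest, and that nodes of depth $k-1$ have label $(0,0)$.

To **sample** a labeled node means to choose $x_v\in e_vw+\mathcal C$ and $z_v\in g_vw+\mathcal C$ uniformly and independently. Every $y_{v,\beta}$ determined by such words is a codeword.

A **state** consists of a labeled subforest $U$, together with words in these cosets for its nodes. It is **safe** if all its nodes of depth at least $k/2$ have label $(0,0)$.

Given a safe state, its labeling has a **greedy extension** to any subforest $V\supseteq U$ with at most $4L$ new nodes. We label the new nodes from the top down. A new root gets $e_v=1$, and for any other new node $e_v$ is dictated by its parent. Let $v\beta$ be the child of $v$ with the most descendants in $V$, with ties broken in a fixed way. Put $g_v=-e_v/\beta$, so that $e_{v\beta}=0$. If $v$ has no child in $V$, put $g_v=0$.

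Under this rule, a node with $e_v=0$ has label $(0,0)$, and so do its descendants. When a non-zero label passes from a new node to a child, the number of descendants at least halves. Since $\log(4L)+1\le n$,

$$\text{every path contains at most } n \text{ new nodes with non-zero labels.} \tag{4}$$

These nodes are consecutive, and by safety the first has depth at most $k/2$. Hence all nodes of depth $k-1$ receive $(0,0)$, as required.

**Claim 1** *Fix a safe state and a set of queries taken from at most four runs. Extend the labeling to the nodes discovered by these runs, and sample the new nodes. The distribution of the answers does not depend on the extension.*

Indeed, the queries use a set $I$ of at most $L/2$ positions. Given two extensions $(e,g)$ and $(e',g')$, add $(e'_v-e_v)w_I$ to $x_v$ and $(g'_v-g_v)w_I$ to $z_v$, for every $v$. This maps samples for the first extension bijectively to samples for the second, and leaves the words of the state unchanged. It preserves the answers to probes, because $w_I$ vanishes on $I$. It preserves the answers to openings, because both extensions satisfy the labeling equations. This proves the claim.

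For a safe state $\Sigma$ and $m\le4$, let $P_\Sigma(\eta_1,\dots,\eta_m)$ be $K^{-m}$ times the probability, in Claim 1, that all answers are as recorded in these runs. This quantity is symmetric in the runs. Summing over $\eta_m$, one query at a time from the leaves of each prober upward, gives $P_\Sigma(\eta_1,\dots,\eta_{m-1})$. Thus we have consistent probability distributions, under which the seeds are uniform. For the empty state we may use the all-zero labeling, so we recover $P_0$.

*The process.* Start from the empty state. From a safe state $\Sigma$, draw a run $\omega$ according to $P_\Sigma$, and extend the labeling greedily to the nodes that $\omega$ discovers. If the result is not safe, the process **fails**. Otherwise, sample the new nodes conditioned on the answers in $\omega$, obtaining the next state $\Sigma'$.

Let $\omega$ be a run that does not cause failure at $\Sigma$, and let $\vec\eta$ be a list of at most three runs. Then

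$$\mathrm E\left(1_{\{\omega\text{ is drawn}\}}\cdot P_{\Sigma'}(\vec\eta)\right)=P_\Sigma(\omega,\vec\eta). \tag{5}$$

To see this, extend the labeling of $\Sigma'$, which is determined by $\Sigma$ and $\omega$, to the nodes of $\vec\eta$. By Claim 1, both sides may be computed with this one labeling, and (5) becomes the law of total probability.

Summing (5) over $\omega$ shows that $P_\Sigma(\vec\eta)$ does not increase in expectation, if we set it to zero upon failure. To prove (b), work backward from step $T+1$. Use this fact for $\eta'$ down to step $s+1$, then (5) at step $s$, and then the same fact for the pair $(\eta,\eta')$ down to the empty state.

For (a) we need a correlation inequality. It requires proof, since $P_\Sigma$ need not arise from any distribution on the words of the whole forest.

**Claim 2** *If $P_\Sigma(\eta)>0$ and $G$ is a set of runs, then*
$$P_\Sigma(\omega\in G,\ \omega'\in G\mid\eta)\ \ge\ P_\Sigma(\omega\in G\mid\eta)^2 .$$

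View the answers as vectors over $GF(2)$. A **parity** is a $\pm1$-valued character of the answers to the queries of one run. By Claim 1, any three parities have a well-defined joint distribution conditioned on $\eta$. The underlying answers are uniform on an affine space. Hence a product of these parities is either constant or has mean zero.

Write $\chi\sim\chi'$ if $\chi\chi'$ is constant. By the preceding observation, this is an equivalence relation. Choose a representative of each class, taking the constant 1 for its own class. Let $\varepsilon_\chi$ be the constant value of the product of $\chi$ and its representative. Then $\mathrm E(\chi\chi')$ equals $\varepsilon_\chi\varepsilon_{\chi'}$ if $\chi\sim\chi'$, and is zero otherwise.

Expand $K^{-1}\sum_{\omega\in G}1_{\{\text{the answers are as in }\omega\}}$ as a combination $\sum_\chi a_\chi\chi$ of parities. The left side of the claim equals

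$$\sum_{\text{classes }Z}\Big(\sum_{\chi\in Z}a_\chi\varepsilon_\chi\Big)^2 ,$$

and the right side is the term for the class of 1. This proves the claim.

Now fix a run $\eta$ with $P_0(\eta)>0$, and a node $v$ that it discovers. Define the **tilted process** by multiplying the probability of each non-failing transition $\Sigma\to\Sigma'$ by $P_{\Sigma'}(\eta)/P_\Sigma(\eta)$. By (5), a non-failing run $\omega$ is then drawn with probability $P_\Sigma(\omega\mid\eta)$. With the remaining probability, the tilted process stops. The factors telescope, so for every history $H$ without failure,

$$\mathrm{Prob}(H\text{ occurs and the next run is }\eta)=P_0(\eta)\cdot\mathrm{Prob}_{\rm tilted}(H). \tag{6}$$

Let $\lambda(\Sigma)$ be the number of ancestors of $v$ in the state $\Sigma$, and let $\lambda(\omega)$ be the number discovered by $\omega$. Call a step a **hit** if $\lambda(\omega)>\lambda(\Sigma)$. In the tilted process, the probability of a hit is at most

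$$\pi(\Sigma)=P_\Sigma\big(\lambda(\omega)>\lambda(\Sigma)\mid\eta\big).$$

Put $\pi=0$ once the process stops. Using (5), then the symmetry between $\omega$ and $\omega'$, and then Claim 2, we get

$$\begin{aligned}
\mathrm E_{\rm tilted}(\pi(\Sigma'))&\le P_\Sigma\big(\lambda(\omega')>\max\{\lambda(\Sigma),\lambda(\omega)\}\mid\eta\big)\\
&\le\pi(\Sigma)-\tfrac12P_\Sigma\big(\lambda(\omega)>\lambda(\Sigma),\ \lambda(\omega')>\lambda(\Sigma)\mid\eta\big)\\
&\le\pi(\Sigma)-\tfrac12\pi(\Sigma)^2 .
\end{aligned}$$

Start from any state, and let $\bar\pi_j$ be the expectation of $\pi$ after $j$ steps. Jensen's inequality gives $\bar\pi_{j+1}\le\bar\pi_j-\frac12\bar\pi_j^2$, whence $\bar\pi_j\le\frac2{j+2}$. The expected number of hits in $T$ steps is therefore at most $2\ln(T+1)\le2n$. So, from any state, $4n$ further hits occur with probability at most $\frac12$. Applying this $3n$ times, the probability of $12n^2$ hits within $T$ steps is at most $2^{-3n}$.

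Suppose that the original process fails upon drawing $\eta$. Then some node $v$ discovered by $\eta$, of depth at least $k/2=12n^3$, has received a non-zero label. All its ancestors have non-zero labels as well. By (4), each step added at most $n$ of them. Hence at least $12n^2$ earlier steps were hits for $v$.

Apply (6), and sum over the step, the run $\eta$, and the at most $L$ choices of $v$. The probability of failure is at most $(T+1)L2^{-3n}\le2^{-n}$. □

### Second step: constructing the input

**Proof of Theorem 2:** Suppose that an algorithm $M$ computes $f$ with error $\frac13$, at most $t=q^4$ queries, and $K\le2^n/q^c$ seeds. We construct an input on which $M$ rarely reads a sheet that decides the value of $f$.

*Keys and matrices.* Choose the keys uniformly and independently. In each matrix, mark one uniformly chosen cell in every row, and mark one uniformly chosen row. The marked cell of the marked row is **critical**, and holds the key bit. All other marked cells hold 1, and unmarked cells hold 0. A key is **exposed** once a critical cell in one of its matrices has been queried.

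*The simulation.* Take a forest with one complete $B$-ary tree for each of the $2\ell$ values of $\tau$. Let each node carry two words and a name, with roots named 0. Each node thus has a vertex, given by its tree, depth and name. It also has entries, given by its words, and a header, given by its children's names and by (3). Headers at depth $k-1$ list the name 0.

We simulate $M$ on a seed, starting with only the roots discovered. Matrix queries are answered truthfully, and sheet queries are answered by 0. A memory query is answered by 0 unless all of the following hold:

- the key locking the record is exposed;
- the record is live;
- its vertex is that of a discovered node.

If they hold, we open or probe the first such node and answer accordingly. The simulation **aborts** just before it would expose more than $p$ keys or discover more than $L$ nodes.

Call a simulation **bad for** $\alpha$ if it aborts, or queries a live record whose key is not exposed, or reads sheet $\alpha$.

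*The ideal experiment.* Let all words be independent uniform codewords, let all non-root names be independent and uniform, and choose a uniform seed.

We use an elementary fact. Suppose that each of several groups of $h$ boxes contains one winning box, chosen uniformly and independently. A searcher who inspects $m$ boxes in expectation finds at most $4m/h$ winners in expectation. Indeed, an inspection in a group with fewer than $h/2$ inspected boxes succeeds with probability at most $2/h$. The expected number of groups that reach $h/2$ inspected boxes is at most $2m/h$.

Apply this first to the cells of each row. Then apply it to the rows of each matrix, regarding a row as inspected when its marked cell is found. The expected number of critical cells found is at most $16t/h^2\le16q$. Hence the simulation aborts on account of keys with probability at most $\frac1{100}$.

The values of $\kappa$ at successively discovered non-root nodes are independent and uniform. Among the first $L$ of them, no value occurs more than $n$ times, except with probability $L/n!=o(1)$. Outside this event, at most $2\ell+np$ discovered nodes have headers locked by exposed keys. Since $2\ell+B(2\ell+np)\le L$, the simulation then does not abort on account of nodes.

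An unexposed key is uniform given the simulation so far. So a live record with an unexposed key is queried with probability at most $t2^{-\ell}\le\frac1{100}$.

Finally, by averaging, some sheet $\alpha$ is read with probability at most $t2^{-\ell}\le\frac1{100}$. Fix this $\alpha$. The ideal simulation is bad for $\alpha$ with probability at most $0.03+o(1)$.

*Making the honest proofs small.* For each tree $(j,\alpha_j)$, create one **slot** at depth 0 and $W$ slots at each other depth. Give each slot two independent uniform codewords and a uniform name, except that the slot at depth 0 is named 0. For each slot of depth less than $k-1$ and each challenge, choose independently a uniform child slot at the next depth. Each node of the tree takes its name and words from the slot reached along its path. A slot counts as discovered when one of its nodes is.

The other $\ell$ trees, which we call crooked, keep their independent names. The keys, matrices, slots and names together form the **layout**.

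If the crooked trees still carry independent uniform codewords, we call this the **hybrid experiment**. It can be coupled with the ideal one until two discovered nodes share a slot, which has probability at most $L^2/W=\frac1{100}$. Thus the hybrid simulation is bad for $\alpha$ with probability at most $0.05$.

*Making the other proofs crooked.* For a fixed layout, the simulation with each seed is a prober for the crooked trees. It probes only positions whose keys are exposed, and $p\le L/8$. Apply Lemma 2 to these $K$ probers with $T=10K$. By (b), averaged over the layout, the probability that there is no failure and $\omega_{T+1}$ is bad for $\alpha$ is at most $0.05$.

If the first $T$ steps do not fail, define an input $X$ as follows. Its matrices are those of the layout. Into the live records we write:

- the headers and entries of all slots;
- the entries of the crooked nodes discovered in $\omega_1,\dots,\omega_T$;
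- the headers of the crooked nodes opened in these runs.

Conflicts are resolved arbitrarily. All other bits, including the sheets, are 0.

We next bound the effect of coinciding names. An **object** is a slot, or a crooked node discovered in one of the $T+1$ runs. A **clash** occurs in any of the following cases:

- two slots have the same vertex;
- a crooked node discovered by $\omega_{T+1}$ has the same vertex as another object;
- the simulation $\omega_{T+1}$ queries the memory at the vertex of an object that it has not yet discovered.

Each clash is determined by the layout and a pair $(\omega_s,\omega_{T+1})$. By (b), we may bound its probability using two simulations in the hybrid experiment. Perform the one corresponding to $\omega_{T+1}$ first. Reveal each name when its object is first discovered, and reveal the names of the remaining slots at the end.

At most $2L+\ell kW$ random names are revealed, each uniform given the past. A clash requires one of them to equal one of at most $t+2L+\ell kW$ names queried or revealed earlier. Summing over $s$, the probability of a clash without failure is at most $Tq^{O(1)}/A$. For large $c$ this is less than $\frac1{100}$.

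*The contradiction.* Suppose that $X$ is defined and no two slots share a vertex. Then every proof $(j,\alpha_j)$ is honest. Every proof $(j,1-\alpha_j)$ is crooked, since its root word lies in $w+\mathcal C$. We have $f(X)=0$, because all flags are 0, but filling in sheet $\alpha$ changes the value to 1. Hence at least a third of the seeds read sheet $\alpha$ on input $X$.

Let $\rho$ be the seed of step $T+1$. It is uniform and independent of $X$. So the probability that $X$ is defined and $M$ reads sheet $\alpha$ on input $X$ with seed $\rho$ exceeds $0.3$.

On the other hand, $\rho$ equals an earlier seed, except with probability $(1-1/K)^T\le e^{-10}$. In that case $\omega_{T+1}$ repeats an earlier run, because all answers in that run have been fixed. Suppose also that there is no failure and no clash, and that $\omega_{T+1}$ is not bad for $\alpha$.

Then every answer in the simulation agrees with $X$. Records that are not live are zero in both. Every live record queried has an exposed key. Its vertex belongs either to a unique object that is already discovered, whose record was written into $X$, or to no object, in which case the record is zero. So $M$ follows the simulation and does not read sheet $\alpha$.

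The probability that $M$ reads this sheet is therefore at most $e^{-10}+2^{-n}+0.01+0.05<0.1$, a contradiction. □

## 5 On the number of coin tosses that suffices

For completeness we include the matching upper bound. It is Newman's argument [Ne], as used in [CEG], with a multiplicative tail bound. The resulting algorithm is non-uniform; see [BLT] for constructive versions of such reductions.

**Theorem 3** *Let $F$ be a Boolean function on $2^n$ bits, and let $0<\delta\le\frac13$. Then $F$ can be computed with error $\delta$ using $O(R(F)\log\frac1\delta)$ queries and at most $n+\log\frac1\delta+4$ coins.*

**Proof.** Reduce the error to $\delta/2$ by repetition and majority vote. Draw $K$ trees independently from the resulting algorithm, where $K$ is the least power of two that is at least $8\cdot2^n/\delta$. By the Chernoff bound, the probability that more than $\delta K$ of them err on a given input is at most $e^{-\delta K/6}<2^{-2^n}$. Hence some choice of trees works for all inputs. □

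**Corollary 2** *For every $\gamma>0$ there is a constant $C_\gamma$ such that, for all large $n$, some total function $f$ on $2^n$ bits satisfies $n\le D(f)\le n^{C_\gamma}$ and has the following properties.*

(a). *It can be computed with error $\frac13$ using at most $D(f)^{3/4+\gamma}$ queries and $n+6$ coins.*

(b). *For $0<\delta\le\frac13$, every algorithm that computes it with error $\delta$ and tosses at most $n+\log\frac1\delta-C_\gamma\log n$ coins makes at least $D(f)^{1-\gamma}$ queries.*

**Proof.** Take $f=f_{n,q}$ with $q=n^{\lceil c/\gamma\rceil}$. Theorems 1 and 2 give $q^4<D(f)\le q^{4+\gamma}$ and $R(f)\le q^{3+\gamma}$. Part (a) follows from Theorem 3, and part (b) from Corollary 1. □

**Remark:** A total function $F$ depends on at most $2^{O(R(F))}$ variables [Si, Ni]. By Theorem 3, $O(R(F))$ coins therefore always suffice for $O(R(F))$ queries. Corollary 2 shows that $R(F)^{\Omega(1)}$ coins are sometimes necessary. The worst-case number of coins is thus polynomial in the query complexity. We have not determined the exponent.
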